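# Sticky PDMP samplers attain the computational threshold for log-concave targets with atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when a spike-and-slab posterior can be sampled in polynomial time, given only that its potential is $m$-strongly convex and $L$-smooth. Let $1/\kappa$ be the weight of the atom at zero in each coordinate. There is an explicit critical value $\kappa_c(m,L)$. For $\kappa>\kappa_c$, the sticky Zig-Zag sampler with refreshment converges at a rate independent of the dimension $d$. At $\kappa=\kappa_c$ its cost is still polynomial in $d$. For $\kappa<\kappa_c$, every algorithm needs exponentially many evaluations of the potential and its derivatives in the worst case. Both sides of the threshold come from one inequality on the real line, which measures the negative curvature created by an atom. We also obtain a Brascamp–Lieb inequality for measures with atoms, spectral gap bounds for the Gibbs sampler, and a corresponding dichotomy for other product priors.

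## 1 Introduction

### 1.1 Overview

Bayesian variable selection with a spike-and-slab prior leads to probability measures on $\mathbb R^d$ of the form

$$
\mu(dx)=Z^{-1}e^{-\Psi(x)}\prod_{i=1}^d\Big(dx_i+\frac1{\kappa_i}\delta_0(dx_i)\Big).\tag{1.1}
$$

The potential $\Psi$ collects the likelihood and the slab densities. The parameter $\kappa_i$ is the prior odds of including variable $i$, multiplied by the slab density at zero. Bierkens, Grazzi, van der Meulen and Schauer (2023), henceforth BGMS, introduced sticky piecewise deterministic Markov processes (PDMPs) for these targets. They proved that the sticky Zig-Zag sampler is ergodic and discussed its mixing time heuristically. This leaves two questions. For which targets does the sampler run in polynomial time? Where it does not, can another algorithm do so?

We answer both for the standard class of log-concave sampling,

$$
\mathcal F_d(m,L)=\{\Psi\in C^2(\mathbb R^d):\ mI\preceq\nabla^2\Psi\preceq LI\},\qquad 0<m<L .
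$$

Without atoms, this class can be sampled in polynomial time for all $m$ and $L$. With atoms there is a phase transition. For $\beta>0$ and $a\in\mathbb R$, put

$$
h_\beta(a)=\int_0^\infty y^{\beta-1}e^{-ay-y^2/2}dy,\qquad r_\beta=\frac{h_{\beta+1}}{h_\beta},\qquad
k_\beta(a)=\frac{(a+r_\beta(a))(a-r_\beta(-a))}{r_\beta(a)+r_\beta(-a)},
$$

and define

$$
K(\beta)=\sup_{a\in\mathbb R}k_\beta(a),\qquad \kappa_c(m,L)=\sqrt L\,K(m/L).\tag{1.2}
$$

An *algorithm* is any adaptive randomised procedure that is given $d,m,L$, the $\kappa_i$ and the minimiser $x^*$ of $\Psi$. It learns about $\Psi$ through *queries*, each of which returns $\Psi(x)$ and $\nabla\Psi(x)$ at a chosen point.

**Theorem 1.1.** *Let $0<m<L$ and $\kappa>0$. There are $c,C>0$, depending only on $(m,L,\kappa)$, with the following properties.*

1. *Suppose $\kappa>\kappa_c(m,L)$. For every $d$, every $\Psi\in\mathcal F_d(m,L)$ and all $\kappa_i\ge\kappa$, the sticky Zig-Zag sampler with refreshment rate $\sqrt L$ converges exponentially in $L^2$ at rate at least $c$. For $\varepsilon\in(0,1)$, it produces a sample within total variation distance $\varepsilon$ of $\mu$ from a Gaussian start, with at most $Cd(d+\log(1/\varepsilon))^2$ queries in expectation.*
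2. *Suppose $\kappa=\kappa_c(m,L)$. The same holds with rate $c/d$ and $Cd^3(d+\log(1/\varepsilon))^2$ queries.*
3. *Suppose $\kappa<\kappa_c(m,L)$, $\kappa_i=\kappa$ for all $i$, and $d\ge C$. For every algorithm making at most $e^{cd}$ queries there is a smooth $\Psi\in\mathcal F_d(m,L)$ for which the law of the output is at total variation distance at least $1-e^{-cd}$ from $\mu$. This remains true if queries return derivatives of all orders.*

The sticky Zig-Zag sampler is therefore polynomial on a class $(m,L,\kappa)$ whenever any algorithm is. Part 3 uses no complexity-theoretic assumption. In terms of the condition number $Q=L/m$, the threshold satisfies

$$
\frac{\kappa_c}{\sqrt L}\sim\frac{\sqrt{2/\pi}}{e}\,Q\quad(Q\to\infty),\qquad\quad
\frac{\kappa_c}{\sqrt L}\sim\frac{Q-1}{\sqrt{2\log\frac1{Q-1}}}\quad(Q\downarrow1).\tag{1.3}
$$

The upper and lower bounds meet for the following reason. In the Bochner formula for sticky dynamics, the atoms affect the curvature only through one-dimensional terms. Each atom lowers a diagonal entry of the Hessian by an amount whose worst case can be computed. If strong convexity covers this loss, $\mu$ has a dimension-free Poincaré inequality. If it does not, the offending one-dimensional test function defines a mean-field potential in $\mathcal F_d(m,L)$ for which $\mu$ has two phases. Products of such measures have exponentially many phases, and a small perturbation moves almost all the mass into a hidden one.

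### 1.2 Related literature

PDMP samplers for (1.1) were introduced by BGMS and by Chevallier, Fearnhead and Sutton (2023). Chin and Nishimura (2025) compare asymptotic variances of sticky samplers on product targets. Shiba, Hardcastle and Kamatani (2026) prove invariance for a construction on manifolds. For targets without atoms, convergence rates were obtained by Andrieu et al. (2021) and Lu and Wang (2022). Eberle et al. (2025) also treat a run-and-tumble process on an interval with sticky endpoints.

Polynomial-time results for sparse posteriors mostly concern linear regression, under assumptions on the design and the data. See Yang, Wainwright and Jordan (2016), Montanari and Wu (2024), Kumar et al. (2025, 2026) and Lee, Xu and Chi (2026). For quadratic $\Psi$, a Gaussian decomposition as in Bauerschmidt and Bodineau (2019) gives a sufficient spectral condition. Theorem 1.1 concerns general convex potentials, and its condition is both necessary and sufficient.

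The model for such a statement is the hard-core threshold of Sly (2010). Closer to our setting are the results of Kunisky (2024) and Galanis, Kalavasis and Kandiros (2024) on Ising models with spectral constraints. These lower bounds rest on complexity assumptions.

Several of our tools have known origins. The use of bistable gadgets comes from the hardness literature just cited. Hiding mass in one of many regions is standard in query lower bounds (Ge, Lee and Risteski 2018; He and Zhang 2025). Splitting the Bochner formula into conditional and off-diagonal terms is due to Helffer (1999) and Ledoux (2001) for smooth densities. Our hypocoercivity argument follows Dolbeault, Mouhot and Schmeiser (2015).

### 1.3 Contributions

- We compute the curvature loss caused by an atom and prove a Brascamp–Lieb inequality for (1.1).
- We prove an explicit convergence rate for the sticky Zig-Zag sampler, in which the dimension enters only through the Poincaré constant.
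- We prove an exponential lower bound whenever the one-dimensional inequality fails. This also shows that the Helffer–Ledoux criterion is computationally sharp for smooth non-log-concave product priors.

### 1.4 Outline

Section 2 develops the functional inequalities. Section 3 applies them to the sticky Zig-Zag and Gibbs samplers. Section 4 proves the lower bound, and Section 5 discusses limitations. The three appendices contain a core lemma, the hypocoercivity argument and the analysis of $K$.

### 1.5 Notation

The set of active coordinates is $\alpha=\alpha(x)=\{i:x_i\ne0\}$. We write $D_ig=\mathbf 1_{\{x_i\ne0\}}\partial_ig$ and $Dg=(D_ig)_{i\le d}$. The one-sided derivatives at $x_i=0$ are $\partial_i^\pm g$. The vector $x$ without its $i$th entry is $x_{-i}$, and $M_\alpha$ is the principal submatrix of $M$ indexed by $\alpha$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the target measure.

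## 2 Curvature of measures with atoms

### 2.1 A Bochner formula

In this subsection we assume only that $\Psi\in C^2$ has bounded Hessian and that $Z<\infty$.

Let $\mathcal C_1$ consist of the continuous, compactly supported functions on $\mathbb R$ that are smooth on $(-\infty,0]$ and on $[0,\infty)$. Let $\mathcal C$ be the linear span of the products $g_1(x_1)\cdots g_d(x_d)$ with $g_i\in\mathcal C_1$. For $g\in\mathcal C$, define $\mathcal Lg=\sum_i\mathcal L_ig$, where

$$
\mathcal L_ig=\begin{cases}\partial_{ii}g-\partial_i\Psi\,\partial_ig,&x_i\ne0,\\ \kappa_i(\partial_i^+g-\partial_i^-g),&x_i=0.\end{cases}
$$

Fix $x_{-i}$ and integrate by parts on both half-lines. The boundary terms cancel against the atom. Hence, for $f$ locally Lipschitz in $x_i$,

$$
\mathbb E_\mu[f\,\mathcal L_ig\mid x_{-i}]=-\mathbb E_\mu[D_if\,D_ig\mid x_{-i}].\tag{2.1}
$$

This uses only that $g$ belongs to $\mathcal C_1$ as a function of $x_i$. In particular, $\mathcal L$ is symmetric, with Dirichlet form $\mathcal E(g)=\int|Dg|^2d\mu$. We keep the symbols $\mathcal E$ and $\mathcal L$ for the closed form and its self-adjoint generator.

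**Lemma 2.1.** *The space $\mathcal C$ is a core for $\mathcal L$, and the kernel of $\mathcal L$ consists of the constants.*

*Proof.* See Appendix A. ∎

**Proposition 2.2.** *For $g\in\mathcal C$,*

$$
\|\mathcal Lg\|^2=\sum_i\|\mathcal L_ig\|^2+\sum_{i\ne j}\int\Big((D_iD_jg)^2+\partial_{ij}\Psi\,D_ig\,D_jg\Big)d\mu.\tag{2.2}
$$

*Proof.* Let $i\ne j$. The function $\mathcal L_jg$ is locally Lipschitz in $x_i$. On $\{x_i\ne0\}$ it satisfies $\partial_i\mathcal L_jg=\mathcal L_jD_ig-\partial_{ij}\Psi\,D_jg$. Apply (2.1) first in $x_i$ and then in $x_j$:

$$
\langle\mathcal L_ig,\mathcal L_jg\rangle=-\langle D_ig,\mathcal L_jD_ig\rangle+\langle D_ig,\partial_{ij}\Psi D_jg\rangle=\|D_jD_ig\|^2+\langle D_ig,\partial_{ij}\Psi D_jg\rangle .
$$

Summing over $i\neq j$ and adding the diagonal terms gives (2.2). ∎

If $\Psi\in\mathcal F_d(m,L)$, the off-diagonal part of $\nabla^2\Psi$ is bounded below by $-(L-m)I$. In that case

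$$
\sum_i\|\mathcal L_ig\|^2+\sum_{i\ne j}\|D_iD_jg\|^2\le\|\mathcal Lg\|^2+(L-m)\mathcal E(g).\tag{2.3}
$$

### 2.2 The curvature of one atom

Let $\mathcal G$ be defined like $\mathcal C_1$, but with a jump at zero allowed. For $g\in\mathcal G$, write $g_\pm=g(0\pm)$ and

$$
\mathcal Q_{\beta,a}(g)=\int_{\mathbb R\setminus\{0\}}(g'^2+\beta g^2)e^{-ax-x^2/2}dx+a(g_+^2-g_-^2).
$$

**Lemma 2.3.** *For all $g\in\mathcal G$ we have $\mathcal Q_{\beta,a}(g)\ge-k_\beta(a)(g_+-g_-)^2$. Moreover,*

$$
-k_\beta(a)=\inf\{\mathcal Q_{\beta,a}(g):\ g\in\mathcal G,\ g_+-g_-=1\}.
$$

*Proof.* We have $h_\beta'=-h_{\beta+1}$, and integration by parts gives $h_{\beta+2}(z)+zh_{\beta+1}(z)=\beta h_\beta(z)$. So the positive function $G(x)=h_\beta(x+a)/h_\beta(a)$ satisfies

$$
G''-(x+a)G'=\beta G,\qquad G(0)=1,\qquad G'(0)=-r_\beta(a).
$$

Expanding the square in the last term and integrating by parts shows that

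$$
\int_0^\infty(g'^2+\beta g^2)e^{-ax-x^2/2}dx=r_\beta(a)g_+^2+\int_0^\infty\Big(g'-\frac{G'}{G}g\Big)^2e^{-ax-x^2/2}dx .
$$

Since $G$ is bounded on $[0,\infty)$, the last term tends to zero along cut-offs of $g_+G$. The negative half-line is treated in the same way, with $-a$ in place of $a$.

Put $A=r_\beta(a)+a$ and $B=r_\beta(-a)-a$, so that $A+B>0$. For prescribed $g_\pm$, the infimum of $\mathcal Q_{\beta,a}$ is

$$
Ag_+^2+Bg_-^2=\frac{AB}{A+B}(g_+-g_-)^2+\frac{(Ag_++Bg_-)^2}{A+B}.
$$

Here $AB/(A+B)=-k_\beta(a)$, and the last term can be made zero subject to $g_+-g_-=1$. ∎

**Lemma 2.4.** *The function $K$ is a convex, strictly decreasing bijection from $(0,1)$ onto $(0,\infty)$, and (1.3) holds.*

*Proof.* See Appendix C. ∎

We call $u\in C^\infty(\mathbb R)$ a *test function* if $u'$ has compact support in $\mathbb R\setminus\{0\}$.

**Proposition 2.5.** *Let $d=1$, with potential $\psi$ and parameter $\kappa$, and let $0<\theta<L$.*

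1. *If $\kappa\ge\kappa_c(\theta,L)$ and $\psi''\le L$, then $\|\mathcal Lf\|^2\ge\int(\psi''-\theta)(Df)^2d\mu$ for all $f\in\mathcal C_1$.*
2. *If $\kappa<\kappa_c(\theta,L)$, there are $a\in\mathbb R$ and a test function $u$ such that $(L-\theta)\operatorname{Var}_\mu(u)>\mathcal E(u)$ for $\psi(x)=ax+Lx^2/2$.*

*Proof.* The substitution $x\mapsto\sqrt Lx$ turns $(\theta,L,\kappa)$ into $(\theta/L,1,\kappa/\sqrt L)$, so we may take $L=1$. Normalise $\psi(0)=0$ and put $a=\psi'(0)$. Let $f$ be continuous with $g=f'\in\mathcal G$. Then

$$
Z\|\mathcal Lf\|^2=\int_{\mathbb R\setminus\{0\}}(g'-\psi'g)^2e^{-\psi}dx+\kappa(g_+-g_-)^2 .
$$

Integrating the cross term by parts on each half-line gives

$$
\begin{aligned}
&Z\Big(\|\mathcal Lf\|^2-\int(\psi''-\theta)(Df)^2d\mu\Big)\\
&\qquad=\int_{\mathbb R\setminus\{0\}}(g'^2+\theta g^2)e^{-\psi}dx+a(g_+^2-g_-^2)+\kappa(g_+-g_-)^2 .
\end{aligned}\tag{2.4}
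$$

Since $\psi(x)\le ax+x^2/2$, the right side is at least $\mathcal Q_{\theta,a}(g)+\kappa(g_+-g_-)^2$. Part 1 follows from Lemma 2.3.

For part 2, choose $a$ with $k_\theta(a)>\kappa$ and take $\psi=ax+x^2/2$. By Lemma 2.3, some $g$ makes (2.4) negative. Its primitive $f$ is bounded and satisfies $\|\mathcal Lf\|^2<(1-\theta)\mathcal E(f)$. Integration by parts yields

$$
\mathcal E(f)^2=\langle f-\mu(f),\mathcal Lf\rangle^2\le\operatorname{Var}_\mu(f)\|\mathcal Lf\|^2,
$$

so $\mathcal E(f)<(1-\theta)\operatorname{Var}_\mu(f)$. Approximate $g$ in $L^1(dx)\cap L^2(dx)$ by functions in $C_c^\infty(\mathbb R\setminus\{0\})$. Their primitives are test functions, and the strict inequality persists. ∎

### 2.3 Brascamp–Lieb and Poincaré inequalities

Define the *curvature loss*

$$
\theta(\kappa,L)=L\,K^{-1}(\kappa/\sqrt L)\in(0,L).
$$

It is convex and strictly decreasing in $\kappa$. We have $\theta(\kappa,L)<m$ exactly when $\kappa>\kappa_c(m,L)$. The next result extends the inequality of Brascamp and Lieb (1976).

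**Theorem 2.6.** *Let $\Psi\in C^2$ satisfy $\partial_{ii}\Psi\le L_i$. Suppose that for some $\rho>0$,*

$$
M(x):=\nabla^2\Psi(x)-\operatorname{diag}\big(\theta(\kappa_i,L_i)\big)\succeq\rho I\qquad\text{for all }x .
$$

*Then, for $f$ in the domain of $\mathcal E$,*

$$
\operatorname{Var}_\mu(f)\le\int (Df)_\alpha\cdot(M_\alpha)^{-1}(Df)_\alpha\,d\mu\le\frac1\rho\,\mathcal E(f).
$$

*Proof.* The hypotheses imply that the Hessian is bounded. Apply Proposition 2.5 to each term $\|\mathcal L_ig\|^2$ in (2.2), conditionally on $x_{-i}$. This gives

$$
\|\mathcal Lg\|^2\ge\int Dg\cdot M\,Dg\,d\mu\ge\rho\,\mathcal E(g)\tag{2.5}
$$

on $\mathcal C$, and by Lemma 2.1 on the domain of $\mathcal L$. So $-\mathcal L$ has no spectrum in $(0,\rho)$, and we can solve $-\mathcal Lg=f-\mu(f)$. Then $\operatorname{Var}_\mu(f)=\int Df\cdot Dg\,d\mu$, and both vectors vanish outside $\alpha$. By the Cauchy–Schwarz inequality and (2.5),

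$$
\operatorname{Var}_\mu(f)^2\le\|\mathcal Lg\|^2\int(Df)_\alpha\cdot(M_\alpha)^{-1}(Df)_\alpha\,d\mu .
$$

Finally, $\|\mathcal Lg\|^2=\operatorname{Var}_\mu(f)$. ∎

**Corollary 2.7.** *Let $\Psi\in\mathcal F_d(m,L)$ and $\kappa_i\ge\kappa\ge\kappa_c(m,L)$. Then*

$$
\rho\operatorname{Var}_\mu(f)\le\mathcal E(f)\tag{2.6}
$$

*holds with $\rho=m-\theta(\kappa,L)$ if $\kappa>\kappa_c$, and with $\rho=(m-\theta(2\kappa,L))/(ed)$ if $\kappa=\kappa_c$.*

*Proof.* The first case is Theorem 2.6. In the second, replace each $\kappa_i$ by $(1+1/d)\kappa_i$. By convexity of $\theta$, the new measure satisfies (2.6) with constant

$$
m-\theta\big((1+1/d)\kappa,L\big)\ge\big(m-\theta(2\kappa,L)\big)/d .
$$

Before normalisation, $\mu$ has density between $1$ and $e$ with respect to the new measure. Writing the variance as $\inf_b\int(f-b)^2d\mu$, as in Holley and Stroock (1987), transfers the inequality with the loss of a factor $e$. ∎

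## 3 Samplers at and above the threshold

### 3.1 Sticky Zig-Zag sampler

We use the state space of BGMS, namely $E=\overline{\mathbb R}^d\times\{-1,1\}^d$ with $\overline{\mathbb R}=(-\infty,0^-]\sqcup[0^+,\infty)$. Coordinate $i$ is frozen on

$$
\mathfrak F_i=\{x_i=0^-,\,v_i=1\}\cup\{x_i=0^+,\,v_i=-1\}.
$$

Under the deterministic flow $\varphi_t$, coordinate $i$ moves with velocity $v_i$ until it becomes frozen, and then stays in place. There are two kinds of jumps.

- On $\mathfrak F_i$, the thawing map $T_i$ is applied at rate $\kappa_i$. It exchanges $0^-$ and $0^+$ and keeps $v_i$.
- The flip $F_i$ is applied at rate $\lambda_i=\gamma+\mathbf 1_{E\setminus\mathfrak F_i}(v_i\partial_i\Psi)^+$. It reverses $v_i$. If $x_i$ is zero it also exchanges $0^-$ and $0^+$, so a frozen coordinate stays frozen.

The constant $\gamma$ is the refreshment rate, and $\gamma=0$ gives the unrefreshed sampler of BGMS. Our refreshment also acts on frozen coordinates, as in their Appendix B.1.

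Let $P_t$ be the transition semigroup. Let $\hat\mu$ be the law of $(x,v)$ when $x\sim\mu$, $v$ is independent and uniform, and all zero coordinates are frozen.

**Theorem 3.1.** *Let $\Psi\in\mathcal F_d(m,L)$, $\kappa_i\ge\kappa>0$ and $\gamma>0$. Suppose that (2.6) holds with $\rho\in(0,L]$. Then $\hat\mu$ is invariant, and for $f\in L^2(\hat\mu)$,*

$$
\|P_tf-\hat\mu(f)\|\le2e^{-t/(80\tau)}\|f-\hat\mu(f)\|,\qquad\tau=\frac1\rho\Big(\gamma+\frac L\gamma+\frac L\kappa\Big).
$$

*Proof.* See Appendix B. ∎

The new difficulty is that the usual corrector $v\cdot Dg$ jumps when a coordinate freezes or thaws. We control the resulting boundary terms by the dissipation that comes from the randomness of the thawing times.

### 3.2 Runtime analysis

*Proof of Theorem 1.1, parts 1 and 2.* The rates follow from Corollary 2.7 and Theorem 3.1. They give $\tau=O(1)$ above the threshold and $\tau=O(d)$ at it.

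Start from $X_0\sim\mathcal N(x^*,L^{-1}I)$ with uniform velocities. The difference $\Psi(x)-\Psi(x^*)$ lies between $\frac m2|x-x^*|^2$ and $\frac L2|x-x^*|^2$. So the initial density $f_0$ with respect to $\hat\mu$ satisfies

$$
f_0\le\Big(\frac L{2\pi}\Big)^{d/2}\Big(\sqrt{\frac{2\pi}m}+\frac1\kappa\Big)^d\le W:=\Big(\sqrt{\frac Lm}+\frac{\sqrt L}\kappa\Big)^d .
$$

For every measurable $A$, it follows that $|\langle f_0,P_T\mathbf 1_A-\hat\mu(A)\rangle|\le\sqrt We^{-T/(80\tau)}$. It therefore suffices to run until $T=80\tau\log(\sqrt W/\varepsilon)$.

The speed is at most $\sqrt d$, so

$$
\sum_i|\partial_i\Psi(X_t)|\le\sqrt d\,L\big(|X_0-x^*|+\sqrt d\,t\big).
$$

The gradient-driven flips can be simulated exactly by thinning a Poisson process with this intensity, using one query per proposal. The expected number of proposals is at most $d(\sqrt LT+LT^2/2)$, which gives the stated bounds.

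The other events need no queries, and their expected number is also polynomial. Indeed, there are $\gamma dT$ refreshments on average, and a coordinate must flip between two consecutive freezings. ∎

### 3.3 Gibbs sampler

**Proposition 3.2.** *If $\Psi\in\mathcal F_d(m,L)$ and (2.6) holds, then for $f\in L^2(\mu)$,*

$$
\operatorname{Var}_\mu(f)\le\Big(1+\frac{L-m}\rho\Big)\sum_i\mathbb E_\mu\operatorname{Var}(f\mid x_{-i}).
$$

*Hence the random-scan coordinate Gibbs sampler has spectral gap at least $\rho/(d(\rho+L-m))$. The same bound holds for the chain of models $\alpha$ generated by the Gibbs sampler in Section 3.1 of BGMS.*

*Proof.* For $g\in\mathcal C$, (2.1) gives $\mathbb E_\mu[\mathcal L_ig\mid x_{-i}]=0$. By the Cauchy–Schwarz inequality and (2.3),

$$
\langle f,\mathcal Lg\rangle^2\le\big(\|\mathcal Lg\|^2+(L-m)\mathcal E(g)\big)\sum_i\mathbb E_\mu\operatorname{Var}(f\mid x_{-i}).
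$$

This extends to the domain of $\mathcal L$. Take $\mathcal Lg=f-\mu(f)$ and use $\mathcal E(g)\le\|\mathcal Lg\|^2/\rho$.

The chain of models has Dirichlet form $d^{-1}\sum_i\mathbb E_\mu\operatorname{Var}(f\mid\alpha\setminus\{i\})$. Conditioning on less can only increase an expected conditional variance, which proves the last claim. ∎

As $\kappa\to\infty$, the constant tends to $L/m$. This is the value obtained without atoms by Ascolani, Lavenant and Zanella (2024).

## 4 Lower bound below the threshold

### 4.1 A dichotomy for product priors

The construction does not depend on the particular form of the prior, so we state it more generally. Let

$$
\nu(dx)=e^{-V(x)}\big(dx+\kappa^{-1}\delta_0(dx)\big),\qquad\kappa\in(0,\infty],
$$

where $V$ is smooth and bounded below, and $V''$ is bounded. This includes Student priors and the continuous spike-and-slab prior made of two centred Gaussians. The targets are now $\mu\propto e^{-\Psi}\nu^{\otimes d}$, with $\nu$ known to the algorithm.

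Call $\psi\in C^\infty(\mathbb R)$ *admissible* if $m<\inf\psi''\le\sup\psi''<L$. Let $\nu_\psi$ be the probability measure proportional to $e^{-\psi}\nu$. Consider the condition

$$
\operatorname{Var}_{\nu_\psi}(u)\le\int\frac{u'^2}{\psi''-m}\,d\nu_\psi\qquad\text{for all admissible }\psi\text{ and all test functions }u.\tag{4.1}
$$

**Theorem 4.1.**

1. *If (4.1) holds, then for every $\rho>0$ and every smooth $\Psi\in\mathcal F_d(m+\rho,L-\rho)$, the coordinate Gibbs sampler has spectral gap at least $\rho/(d(L-m))$.*
2. *If (4.1) fails, the lower bound in part 3 of Theorem 1.1 holds for these targets, with constants depending on $(m,L,\nu)$.*

*Proof of Theorem 1.1, part 3.* By continuity of $K$, choose $L_1\in(m,L)$ with $\kappa<\kappa_c(m,L_1)$. Part 2 of Proposition 2.5, applied with $(m,L_1)$ in place of $(\theta,L)$, shows that (4.1) fails for $V=0$. Now apply part 2 of Theorem 4.1. ∎

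*Proof of Theorem 4.1, part 1.* Section 2.1 applies to the potential $\Psi+\sum_iV(x_i)$. If $\kappa=\infty$, read $C_c^\infty(\mathbb R)$ for $\mathcal C_1$.

In one dimension, take an admissible $\psi$ and $g\in\mathcal C_1$. Put $S=\int(\psi''-m)(Dg)^2d\nu_\psi$. Let $u$ be a primitive of $(\psi''-m)g'$. Approximating $u$ by test functions in (4.1) gives $\operatorname{Var}(u)\le S$. By (2.1),

$$
S=-\langle u,\mathcal Lg\rangle\le S^{1/2}\|\mathcal Lg\| .
$$

So $\|\mathcal Lg\|^2\ge S$. Inserting this in (2.2) gives (2.5) with $M=\nabla^2\Psi-mI$, and hence (2.6). The function $V$ does not affect mixed derivatives, so (2.3) holds with $L-m-2\rho$ in place of $L-m$. The proof of Proposition 3.2 now gives the claim. ∎

The rest of this section proves part 2.

### 4.2 A block with two phases

**Lemma 4.2.** *Suppose that (4.1) fails. There are $m<m'<L'<L$, distinct reals $\xi_+,\xi_-$, a constant $p>0$ and smooth potentials $\Phi_n\in\mathcal F_n(m',L')$ with the following property. Put $\ell=|\xi_+-\xi_-|$ and let $\pi_n\propto e^{-\Phi_n}\nu^{\otimes n}$. For all large $n$ and both signs,*

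$$
\pi_n\Big(\Big|\frac1n\sum_{i=1}^ny_i-\xi_\pm\Big|\le\frac\ell8\Big)\ge p.\tag{4.2}
$$

*Proof.* Take $\psi$ and $u$ violating (4.1). We may assume $\operatorname{Cov}_{\nu_\psi}(x,u)\ne0$. Otherwise add to $u$ a small multiple of a nonconstant nondecreasing test function. Choose $m'\in(m,\inf\psi'')$ and $\eta>0$ such that

$$
w:=\frac{u'^2}{\psi''-m'}+\eta\qquad\text{satisfies}\qquad\int w\,d\nu_\psi<\operatorname{Var}_{\nu_\psi}(u).
$$

Define

$$
\phi(x,s)=\psi(x)+s\,u(x)+\tfrac12s^2w(x).
$$

*Convexity.* At $s=0$, the Hessian of $\phi(x,s)-m'x^2/2$ is

$$
\begin{pmatrix}\psi''-m'&u'\\u'&w\end{pmatrix}.
$$

Its entries are bounded and its determinant is $\eta(\psi''-m')$, so it is positive definite uniformly in $x$. The Hessian changes by $O(|s|)$ as $s$ varies, again uniformly in $x$. Hence, for small $s_0>0$, the function $\phi-m'x^2/2$ is convex on $\mathbb R\times[-s_0,s_0]$, and $\partial_{xx}\phi\le L'$ there for some $L'<L$.

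*Concavity of the free energy.* Put

$$
F(s)=-\log\int e^{-\phi(x,s)}\nu(dx),\qquad\xi(s)=\int x\,e^{F(s)-\phi(x,s)}\nu(dx).
$$

Then

$$
F''(0)=\int w\,d\nu_\psi-\operatorname{Var}_{\nu_\psi}(u)<0,\qquad\xi'(0)=-\operatorname{Cov}_{\nu_\psi}(x,u)\ne0 .
$$

Shrink $s_0$ so that $F''<0$ and $\xi'\ne0$ on $[-s_0,s_0]$, and set $\xi_\pm=\xi(\pm s_0)$. Adding a constant to $u$ adds a linear function to $F$ and preserves everything above. We may therefore assume $F(s_0)=F(-s_0)$. By strict concavity, the two endpoints are the only minimisers of $F$, and $F'(\pm s_0)\ne0$.

*The block.* Define

$$
\Phi_n(y)=-\log\int_{-s_0}^{s_0}\exp\Big(-\sum_{i=1}^n\phi(y_i,s)\Big)ds .
$$

Marginals of log-concave functions are log-concave (Prékopa 1973), so $\Phi_n-m'|y|^2/2$ is convex. Also, $\nabla^2\Phi_n$ is an average of the matrices $\operatorname{diag}(\partial_{xx}\phi(y_i,s))$ minus a covariance matrix. So $\nabla^2\Phi_n\preceq L'I$.

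To sample $\pi_n$, draw $s$ with density proportional to $e^{-nF(s)}$ and then draw the $y_i$ independently from $e^{F(s)-\phi(\cdot,s)}\nu$. By Laplace's method, the law of $s$ converges to $p_+\delta_{s_0}+p_-\delta_{-s_0}$, with $p_\pm$ proportional to $1/|F'(\pm s_0)|$. Given $s$, the $y_i$ have mean $\xi(s)$ and uniformly bounded variance. Chebyshev's inequality gives (4.2) with $p=\frac12\min(p_+,p_-)$. ∎

### 4.3 Hiding a phase

*Proof of Theorem 4.1, part 2.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put

$$
C_\zeta=2\sup|\zeta'|+4\sup|\zeta''|,\qquad\varepsilon_0=\min(m'-m,\,L-L')/C_\zeta .
$$

Fix $n$ so large that (4.2) holds and $p\exp(\varepsilon_0n\ell^2/16)\ge e$. This choice does not depend on $d$.

Split $x\in\mathbb R^d$ into $N=\lfloor d/n\rfloor$ blocks $y^{(1)},\dots,y^{(N)}$ of size $n$ and a remainder $y^{(0)}$. Set

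$$
\Psi_0(x)=\sum_{b=1}^N\Phi_n(y^{(b)})+\tfrac12m'|y^{(0)}|^2 .
$$

Let $z(x)\in\mathbb R^N$ be the vector of block averages. The linear map $z$ has norm $n^{-1/2}$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{+,-\}^N$. Greedy selection therefore gives a set $\Omega$ of at least $e^{N/8}$ words, any two of which differ in more than $N/4$ places. For $\omega\in\Omega$ let $c_\omega=(\xi_{\omega_b})_{b\le N}$, and put $R=\ell\sqrt N/4$. The closed sets

$$
U_\omega=\{x:|z(x)-c_\omega|\le R\}
$$

are disjoint. Define

$$
\Psi_\omega(x)=\Psi_0(x)-\varepsilon_0nR^2\,\zeta\big(|z(x)-c_\omega|^2/R^2\big).
$$

The Hessian of the perturbation has norm at most $\varepsilon_0C_\zeta$, so $\Psi_\omega\in\mathcal F_d(m,L)$. Outside $U_\omega$ we have $\Psi_\omega=\Psi_0$.

Write $\mu_\omega,Z_\omega$ and $\mu_0,Z_0$ for the corresponding targets and normalising constants. The blocks are independent under $\mu_0$, so (4.2) gives $\mu_0(|z-c_\omega|\le R/2)\ge p^N$. Consequently

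$$
Z_\omega/Z_0\ge p^Ne^{\varepsilon_0nR^2}\ge e^N,\qquad\mu_\omega(U_\omega)\ge1-Z_0/Z_\omega\ge1-e^{-N}.\tag{4.3}
$$

Consider an algorithm with at most $q$ queries. Fix its random seed and run it on $\Psi_0$. The queries, the output and the minimiser of $\Psi_0$ meet at most $q+2$ of the sets $U_\omega$. For any other $\omega$, the potential $\Psi_\omega$ has the same minimiser as $\Psi_0$ and agrees with it near each query. The run on $\Psi_\omega$ is then identical, and its output lies outside $U_\omega$.

Averaging over the seed and over $\omega$, we find an $\omega$ for which the output on $\Psi_\omega$ lies in $U_\omega$ with probability at most $(q+2)e^{-N/8}$. By (4.3), the total variation error is at least

$$
1-e^{-N}-(q+2)e^{-N/8}.
$$

This proves the claim with $c=1/(20n)$ for all large $d$. ∎

**Remark 4.3.** By (4.3), the same family shows that estimating the marginal likelihood $Z$ within a factor $e^{cd}$ needs exponentially many queries.

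## 5 Discussion

Theorem 1.1 is a worst-case statement. In the sparse regime $\kappa\ll\sqrt L$, (1.3) shows that the whole class is tractable only for condition numbers very close to one. Any general guarantee for sparse posteriors must therefore use more than convexity and smoothness. This is consistent with the results for linear regression in Section 1.2, since our hard potentials are not quadratic. It also does not contradict the good performance that BGMS observe on particular models.

Our upper bound has two limitations. First, it requires $\gamma>0$, including on frozen coordinates. We do not prove a rate for the sampler that keeps its velocity throughout every frozen period. Second, the powers of $d$ in the query bounds come from a cold start and a crude thinning bound, and we do not claim that they are optimal.

## Appendix A. Details of Section 2.1

We prove Lemma 2.1. Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ near zero, and put $\chi_R(x)=\prod_i\chi(x_i/R)$.

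*The flat case.* Put $\nu_i=dx+\kappa_i^{-1}\delta_0$ and $\nu_0=\bigotimes_i\nu_i$. The form $\int g'^2dx$ on $H^1(\mathbb R)$ is densely defined and closed in $L^2(\nu_i)$. The domain of its generator consists of the continuous functions that are $H^2$ on both half-lines, so $\mathcal C_1$ is a core. A sum of self-adjoint operators acting on separate tensor factors is essentially self-adjoint on the tensor product of their cores (Reed and Simon 1980, Theorem VIII.33). Hence $\mathcal L^0=\mathcal L+\nabla\Psi\cdot D$ is essentially self-adjoint on $\mathcal C$ in $L^2(\nu_0)$.

*Reduction to compact support.* Let $g$ be in the domain of $\mathcal L$. By the product rule for $\mathcal E$, so is $\chi_Rg$, and

$$
\mathcal L(\chi_Rg)=\chi_R\mathcal Lg+2\nabla\chi_R\cdot Dg+g\,\mathcal L\chi_R .
$$

Since $\nabla\Psi$ grows at most linearly, $\mathcal L\chi_R$ is bounded uniformly in $R\ge1$ and tends to zero pointwise. So $\chi_Rg\to g$ in graph norm, and we may assume that $g$ has compact support.

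*Approximation.* For $f\in\mathcal C$, the function $e^\Psi f$ is in the domain of $\mathcal E$. To see this, approximate $e^\Psi$ in $C^1$ by polynomials on the support of $f$. Testing against $e^\Psi f$ gives

$$
\int g\,\mathcal L^0f\,d\nu_0=-\int Dg\cdot Df\,d\nu_0=\int(\mathcal Lg+\nabla\Psi\cdot Dg)f\,d\nu_0 .
$$

By essential self-adjointness, there are $g_n\in\mathcal C$ converging to $g$ in the graph norm of $\mathcal L^0$. Then also $Dg_n\to Dg$ in $L^2(\nu_0)$. Choose $R$ with $\chi_R=1$ near the support of $g$. Since $\Psi$ and $\nabla\Psi$ are locally bounded, the functions $\chi_Rg_n\in\mathcal C$ converge to $g$ in the graph norm of $\mathcal L$.

*The kernel.* The approximation $\chi_R\to1$ shows that $\mathcal L1=0$. Conversely, suppose $\mathcal Lg=0$. Take $g_n\in\mathcal C$ with $g_n\to g$ and $\mathcal E(g_n)\to0$. For fixed $x_{-i}$, the squared oscillation of $g_n$ over $|x_i|\le R$ is at most $2R\int_{-R}^R(\partial_ig_n)^2dx_i$. Integrating over bounded sets of $x_{-i}$ shows that $g$ does not depend on $x_i$, up to $\nu_0$-null sets. This holds for each $i$, so $g$ is constant. ∎

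## Appendix B. Details of the sticky Zig-Zag sampler

### B.1 A Green formula

The jump rates are locally bounded and the speed is bounded. So the process $(Y_t)$ on $E$ is non-explosive and strong Markov, and Dynkin's formula holds on $C_c^1(E)$. See Davis (1993) and Appendix A of BGMS.

Write $\Delta_iu=u\circ F_i-u$ and

$$
\mathcal Ju=\sum_i\lambda_i\Delta_iu+\sum_i\kappa_i\mathbf 1_{\mathfrak F_i}(u\circ T_i-u).
$$

Let $\mathcal U$ be the algebra of bounded measurable $u$ for which there is a locally bounded measurable $\mathfrak Xu$ with

$$
u(\varphi_rz)=u(z)+\int_0^r\mathfrak Xu(\varphi_sz)\,ds\qquad\text{for all }z\in E,\ r\ge0 .
$$

Put $\mathcal Au=\mathfrak Xu+\mathcal Ju$.

**Lemma B.1.** *If $f\in C_c^1(E)$, then $u=P_tf$ belongs to $\mathcal U$, and one can take $\mathcal Au=P_t\mathcal Af$.*

*Proof.* Put $w=P_t\mathcal Af$, which is bounded. Dynkin's formula and the strong Markov property give

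$$
\mathbb E_zu(Y_\varsigma)=u(z)+\mathbb E_z\int_0^\varsigma w(Y_s)\,ds
$$

for bounded stopping times $\varsigma$. Let $\varsigma$ be the minimum of $r$ and the first jump time. Let $\Lambda$ be the total jump rate and $S_r=\exp(-\int_0^r\Lambda(\varphi_sz)ds)$. The identity becomes

$$
S_r\,u(\varphi_rz)=u(z)+\int_0^rS_s\,(w-\mathcal Ju-\Lambda u)(\varphi_sz)\,ds .
$$

So $r\mapsto u(\varphi_rz)$ is absolutely continuous with derivative $(w-\mathcal Ju)(\varphi_rz)$. ∎

A *cell* is a set of states with fixed $v$ and fixed $\operatorname{sign}(x)\in\{-,0,+\}^d$, with the zero coordinates frozen. Let $h$ have compact support and agree with a $C^1$ function on each cell. On $\mathfrak F_i$, let $h_i^{\rm in}$ and $h_i^{\rm out}$ be the limits of $h$ at $x_i=-v_i\epsilon$ and at $x_i=v_i\epsilon$ as $\epsilon\downarrow0$. Put $\sigma_i=\kappa_i\mathbf 1_{\mathfrak F_i}\hat\mu$.

For $u\in\mathcal U$, integrate the derivative of $uhe^{-\Psi}$ along the straight flow lines of each cell. Shiba et al. (2026) use a flow-wise integration of this kind to prove invariance. Almost every line meets the boundary of its cell only in the interior of faces. At a face $\{x_i=0\}$ it either exits at a state $z\in\mathfrak F_i$ or enters at a state $T_iz$. In both cases the flux measure is $\sigma_i$. Therefore

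$$
\int\Big(h\,\mathfrak Xu+u\,\mathfrak Xh-uh\sum_{i\in\alpha}v_i\partial_i\Psi\Big)d\hat\mu=\sum_i\int\big(uh_i^{\rm in}-(u\circ T_i)h_i^{\rm out}\big)d\sigma_i ,
$$

where $\mathfrak Xh$ is computed within cells.

The map $F_i$ preserves $\hat\mu$, and $\lambda_i-\lambda_i\circ F_i=\mathbf 1_{\{i\in\alpha\}}v_i\partial_i\Psi$ almost everywhere. Adding $\langle\mathcal Ju,h\rangle$ thus gives

$$
\begin{aligned}
\langle\mathcal Au,h\rangle={}&\Big\langle u,\,-\mathfrak Xh+\sum_i(\lambda_i\circ F_i)\Delta_ih\Big\rangle\\
&+\sum_i\int\Big(u\,(h_i^{\rm in}-h)+(u\circ T_i)(h-h_i^{\rm out})\Big)d\sigma_i .
\end{aligned}\tag{B.1}
$$

For $h=g\in\mathcal C$ this reduces to

$$
\langle\mathcal Au,g\rangle=-\langle u,v\cdot Dg\rangle.\tag{B.2}
$$

Taking $g=\chi_R$ and letting $R\to\infty$ shows that $\int\mathcal Au\,d\hat\mu=0$ whenever $\mathcal Au$ is integrable. With Lemma B.1, this proves that $\hat\mu$ is invariant.

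Now suppose that $\mathcal Au$ is bounded, and apply the same identity to $u^2$. With $\bar\lambda_i=\gamma+\frac12\mathbf 1_{\{i\in\alpha\}}|\partial_i\Psi|$, we obtain

$$
-2\langle u,\mathcal Au\rangle=\mathcal D(u):=\sum_i\int\bar\lambda_i(\Delta_iu)^2d\hat\mu+\sum_i\int(u\circ T_i-u)^2d\sigma_i.\tag{B.3}
$$

Let $\Pi$ denote averaging over $v$, and put $u^\perp=u-\Pi u$. The Poincaré inequality on the discrete cube gives

$$
\|u^\perp\|^2\le\tfrac14\sum_i\|\Delta_iu\|^2\le\mathcal D(u)/(4\gamma).\tag{B.4}
$$

### B.2 Boundary terms

**Lemma B.2.** *Let $d=1$, with a strongly convex potential $\psi$. For $g\in\mathcal C_1$, put $p=Z^{-1}g'^2e^{-\psi}$. Then*

$$
p(0+)+p(0-)+\int|\psi'|\,p\,dx\le10\|Dg\|\,\|\mathcal Lg\|+4\kappa^{-1}\|\mathcal Lg\|^2 .
$$

*Proof.* By reflection, assume that the minimiser $x_0$ of $\psi$ satisfies $x_0\le0$. Away from zero,

$$
\psi'p=p'-2Z^{-1}g'\,\mathcal Lg\,e^{-\psi}.
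$$

Put $S=\|Dg\|\,\|\mathcal Lg\|$. Integrating over $(0,\infty)$, where $\psi'\ge0$, gives $p(0+)\le2S$. Multiplying by $\operatorname{sign}\psi'$ and integrating over $(-\infty,x_0)$, $(x_0,0)$ and $(0,\infty)$ gives

$$
p(0+)+\int|\psi'|\,p\,dx\le p(0-)+2S .
$$

The contribution of the atom to $\|\mathcal Lg\|^2$ is $Z^{-1}e^{-\psi(0)}\kappa\,(g'(0+)-g'(0-))^2$. Hence $p(0-)\le2p(0+)+2\kappa^{-1}\|\mathcal Lg\|^2$. The three bounds together give the claim. ∎

**Lemma B.3.** *Let $u\in\mathcal U$ with $\mathcal Au$ bounded, and let $g$ be in the domain of $\mathcal L$. Put $\mathcal N^2=\|\mathcal Lg\|^2+L\mathcal E(g)$. Then*

$$
\big(\langle\mathcal Au,v\cdot Dg\rangle+\langle u,\mathcal Lg\rangle\big)^2\le\mathcal D(u)\Big(4\big(\gamma^{-1}+\kappa^{-1}\big)\mathcal N^2+12\gamma\,\mathcal E(g)\Big).
$$

*Proof.* We have $\|v\cdot Dg\|^2=\mathcal E(g)$, so both sides are continuous in the graph norm of $g$. By Lemma 2.1 we may take $g\in\mathcal C$. Apply (B.1) with $h=v\cdot Dg$. Within cells,

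$$
\mathfrak Xh=\sum_{i,j\in\alpha}v_iv_j\partial_{ij}g,\qquad(\lambda_i\circ F_i)\Delta_ih=\partial_i\Psi\,D_ig-2\bar\lambda_iv_iD_ig .
$$

On $\mathfrak F_i$,

$$
h_i^{\rm in}-h=v_i\partial_i^{-v_i}g,\qquad h_i^{\rm out}-h=v_i\partial_i^{v_i}g,\qquad h_i^{\rm out}-h_i^{\rm in}=\kappa_i^{-1}\mathcal L_ig .
$$

It follows that $\langle\mathcal Au,h\rangle+\langle u,\mathcal Lg\rangle=R_1+R_2$, where

$$
R_1=-\Big\langle u^\perp,\sum_{i\ne j}v_iv_jD_iD_jg\Big\rangle,
$$

$$
R_2=\sum_i\langle\Delta_iu,\bar\lambda_iv_iD_ig\rangle-\sum_i\int(u\circ T_i-u)\,v_i\partial_i^{v_i}g\,d\sigma_i .
$$

In $R_2$ we used that $\bar\lambda_iv_iD_ig$ changes sign under $F_i$.

By orthogonality of the products $v_iv_j$, (2.3) and (B.4),

$$
R_1^2\le2\mathcal N^2\|u^\perp\|^2\le\mathcal D(u)\,\mathcal N^2/(2\gamma).
$$

For $R_2$, use the Cauchy–Schwarz inequality, Lemma B.2 conditionally on $x_{-i}$, and (2.3). The sign $v_i$ is uniform under $\sigma_i$, so

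$$
\begin{aligned}
R_2^2&\le\mathcal D(u)\sum_i\Big(\int\bar\lambda_i(D_ig)^2d\hat\mu+\int(\partial_i^{v_i}g)^2d\sigma_i\Big)\\
&\le\mathcal D(u)\big(\gamma\mathcal E(g)+5\mathcal E(g)^{1/2}\mathcal N+2\mathcal N^2/\kappa\big).
\end{aligned}
$$

Conclude with $(R_1+R_2)^2\le2R_1^2+2R_2^2$ and $5\mathcal E(g)^{1/2}\mathcal N\le\frac32\mathcal N^2/\gamma+5\gamma\mathcal E(g)$. ∎

### B.3 Proof of Theorem 3.1

By density it suffices to treat $f\in C_c^1(E)$. Put $u=u_t=P_tf-\hat\mu(f)$. This is a Lipschitz curve in $L^2(\hat\mu)$ with derivative $\mathcal Au$, by Lemma B.1. Define

$$
g=(\rho-\mathcal L)^{-1}\Pi u,\qquad G=\langle u,v\cdot Dg\rangle .
$$

By (2.6), the spectral theorem and $\rho\le L$,

$$
-\langle u,\mathcal Lg\rangle\ge\tfrac12\|\Pi u\|^2,\qquad\mathcal E(g)\le\frac{\|\Pi u\|^2}{4\rho},\qquad\mathcal N^2\le\frac{2L}\rho\|\Pi u\|^2 .
$$

The right side in Lemma B.3 is thus at most $8\tau\mathcal D(u)\|\Pi u\|^2$. It follows that

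$$
\langle\mathcal Au,v\cdot Dg\rangle\ge\tfrac14\|\Pi u\|^2-8\tau\mathcal D(u).
$$

The time derivative of $g$ is $\dot g=(\rho-\mathcal L)^{-1}\Pi\mathcal Au$. Identity (B.2) extends to $\dot g$ by continuity, so

$$
\mathcal E(\dot g)\le\langle\mathcal Au,\dot g\rangle=-\langle u^\perp,v\cdot D\dot g\rangle\le\|u^\perp\|\,\mathcal E(\dot g)^{1/2}.
$$

Hence $|\langle u,v\cdot D\dot g\rangle|\le\|u^\perp\|^2$. Using (B.4) and $1/\gamma\le\tau$, we get

$$
\dot G\ge\tfrac14\|u\|^2-\tfrac54\|u^\perp\|^2-8\tau\mathcal D(u)\ge\tfrac14\|u\|^2-9\tau\mathcal D(u).
$$

Let $\mathcal H=\|u\|^2-G/(9\tau)$. By (B.3), $\dot{\mathcal H}\le-\|u\|^2/(36\tau)$. Moreover,

$$
|G|\le\frac{\|u^\perp\|\,\|\Pi u\|}{2\sqrt\rho}\le\frac{\|u\|^2}{4\sqrt\rho},\qquad\tau\sqrt\rho\ge2\sqrt{L/\rho}\ge2 .
$$

So $\frac{71}{72}\|u\|^2\le\mathcal H\le\frac{73}{72}\|u\|^2$, and $\dot{\mathcal H}\le-\mathcal H/(40\tau)$. Grönwall's inequality finishes the proof. ∎

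## Appendix C. Details of the threshold function

We prove Lemma 2.4. The function $k_\beta$ is continuous and even, so we take $a\ge0$. Put $\delta=1-\beta$ and let $\mathsf p$ be the standard normal density. With $b=a-r_\beta(-a)$,

$$
k_\beta(a)=\frac b{1-b/(a+r_\beta(a))}.
$$

For $a>0$, the number $r_\beta(-a)$ is the mean of the density proportional to $(a/y)^\delta\mathsf p(y-a)$ on $y>0$. Therefore $b=(I-\mathsf p(a))/J$, where

$$
I=\int_0^\infty\big((a/y)^\delta-1\big)(a-y)\,\mathsf p(y-a)\,dy,\qquad J=\int_0^\infty(a/y)^\delta\,\mathsf p(y-a)\,dy .
$$

On $|y-a|\le a/2$, use

$$
(a/y)^\delta-1=\delta(a-y)/a+O\big(\delta(a-y)^2/a^2\big).
$$

Elsewhere use $|(a/y)^\delta-1|\le\delta|\log(a/y)|\max(1,(a/y)^\delta)$, together with $\int_0^1s^{\beta-1}\log(1/s)ds=\beta^{-2}$. Uniformly in $a\ge1$ and $\beta\in(0,1)$, this gives

$$
I=\frac\delta a\big(1+O(\eta)\big),\qquad J=1+O(\eta),\qquad\eta=\frac1a+\frac{a^3e^{-a^2/8}}{\beta^2}.\tag{C.1}
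$$

For fixed $\beta$ we obtain $k_\beta(a)\sim\delta/a$ as $a\to\infty$. Hence $0<K(\beta)<\infty$.

*The limit $\beta\uparrow1$.* We have $r_1(-a)>a$, since it is the mean of a normal law truncated from below. So $k_\beta<0$ on any fixed bounded interval once $\delta$ is small. For large $a$, (C.1) applies. For every constant $c>0$,

$$
\sup_{a\ge1}\big(c\delta/a-\mathsf p(a)\big)\sim\frac{c\delta}{\sqrt{2\log(1/\delta)}}.
$$

Indeed, positivity forces $a\ge(1-o(1))\sqrt{2\log(1/\delta)}$. At $a=(1+\epsilon)\sqrt{2\log(1/\delta)}$, the term $\mathsf p(a)$ is negligible. Thus $K(\beta)\sim\delta/\sqrt{2\log(1/\delta)}$.

*The limit $\beta\downarrow0$.* Locally uniformly, $\beta h_\beta\to1$ and $h_{\beta+1}\to h_1$. Since $h_1(a)+h_1(-a)=1/\mathsf p(a)$, we get $\beta k_\beta(a)\to a^2\mathsf p(a)$ locally uniformly. The maximum of the limit is $\sqrt{2/\pi}/e$.

It remains to exclude large $a$. For $a\ge1$ we have

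$$
r_\beta(a)\le r_\beta(0)\le1,\qquad h_\beta(-a)\le e^a/\beta+h_{\beta+1}(-a),\qquad h_{\beta+1}(-a)\ge e^{a^2/2}.
$$

Consequently

$$
\beta k_\beta(a)\le2a^2\big(\beta+e^{a-a^2/2}\big),
$$

which controls $a\le\beta^{-1/4}$. For $a\ge\beta^{-1/4}$, (C.1) gives $k_\beta(a)=O(1/a)$. Thus $\beta K(\beta)\to\sqrt{2/\pi}/e$, and (1.3) follows.

*Convexity.* By Lemma 2.3, $K$ is a supremum of nonincreasing affine functions of $\beta$, so it is convex and nonincreasing. It is finite and positive on $(0,1)$, with limits $\infty$ and $0$ at the endpoints. It is therefore a strictly decreasing bijection onto $(0,\infty)$. ∎
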